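# When Does an Integrated Likelihood Find the Overlap of Two Curves?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two noisy curves that are shifted and rescaled copies of an unknown function, each observed on a bounded window. The shift is not identifiable, because every shift that separates the windows fits perfectly. We ask whether Gaussian process semiparametric regression, with a Gaussian covariance function tuned by restricted maximum likelihood, finds the overlap nonetheless. We assume equally spaced observations, independent normal errors, tuning parameters in a polynomially growing range, and a true shift that uniquely maximizes the exact overlap. If the function has an exact Sobolev exponent $s>1$ on the observed range, and the window endpoints avoid a null set, then the estimator is consistent and asymptotically normal with efficient variance, however short the overlap. For analytic functions it can fail. For Runge's peak of small width $\rho$, lying in an overlap of at most half a window, there is a sharp threshold. The estimator is consistent if the overlap extends beyond $(2/\pi+\eta)\rho\log(1/\rho)$ from the peak. It asymptotically discards the overlap if the overlap lies within $(2/\pi-\eta)\rho\log(1/\rho)$ of the peak.

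*Keywords:* Shape-invariant model, Gaussian process regression, Identifiability, Restricted maximum likelihood, Time delay.

## 1. Introduction

Consider a regression model for two groups in which one mean function is a shifted and rescaled copy of the other (Lawton, Sylvestre, and Maggio, 1972). The shift and scale are of interest, and the common shape $\gamma$ is an unknown nonrandom function. He and Severini (2016) fit this model by *Gaussian process semiparametric regression* (GPSR). They integrate $\gamma$ out against a Gaussian process with the Gaussian covariance function. The shift and scale then become covariance parameters, and are estimated by restricted maximum likelihood (REML) together with the parameters of the process.

When the curves are observed on bounded windows, it is not clear that this should work. A shift that moves one window clear of the other places no restriction on the two curves, so it fits at least as well as the true shift. Any preference for the true shift has to come from the integration over $\gamma$, through what MacKay (1992) calls the Occam factor. Does this preference prevail when $\gamma$ is a fixed function and the covariance parameters are estimated?

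We study this question for equally spaced observations with independent normal errors, taking the true shift to be the one that gives the largest exact overlap. There are two answers.

Suppose first that $\gamma$ has an exact Sobolev exponent $s>1$ on the observed range, and that the window endpoints avoid a null set. Then the global REML estimator is consistent, even though the search includes shifts with no overlap. It is also asymptotically normal with the efficient covariance matrix. Neither $s$ nor a lower bound for the overlap has to be known. The bound $s>1$ is the natural one, since the information for the shift is finite only when $\gamma'$ is square integrable on the overlap.

Analytic functions might seem better suited to the Gaussian covariance function, but for them the method can be inconsistent. For a narrow Runge peak we find the critical overlap, including its constant. Below it, GPSR separates the two curves even though both show the same peak over many multiples of its width.

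Section 2 describes the model, the estimator, and earlier work. Section 3 treats functions of finite smoothness. Section 4 gives examples, including the threshold for Runge's peak, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. GPSR in the Shape-Invariant Model

### 2.1. The model

Let $z_j=(j-\frac12)/n$ for $j=1,\dots,n$, and suppose that
$$Y_{0j}=\gamma(z_j)+\epsilon_{0j},\qquad Y_{1j}=\beta_1+\beta_2\gamma(z_j+\delta)+\epsilon_{1j},\tag{1}$$
where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is unknown. An overall intercept has been absorbed into $\gamma$. Write $\beta=(\beta_1,\beta_2,\delta)^T$, and let $\beta^*$ be the true value. We take $\beta_2^*>0$ and $0\le\delta^*<1$; negative shifts are covered by reflection.

The two mean functions are $m_0=\gamma$ and $m_1=\beta_1^*+\beta_2^*\gamma(\cdot+\delta^*)$. The groups see $\gamma$ through the windows $W_0=[0,1]$ and $W_1=[\delta^*,1+\delta^*]$, whose overlap is $W=[\delta^*,1]$.

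Say that a value $\beta$ with $\beta_2>0$ *matches* if
$$m_1(z)=\beta_1+\beta_2m_0(z+\delta)\quad\text{whenever } z \text{ and } z+\delta \text{ lie in }[0,1].$$
Every matching value, combined with a suitable $\gamma$, gives the true distribution of the data. In particular, every $\beta$ with $|\delta|>1$ matches. The natural target is therefore the matching value with the largest overlap.

### 2.2. Estimation

Index the $2n$ observations by $i$, with group $x_i\in\{0,1\}$ and design point $z_i$. Put $t_i=z_i+\delta x_i$ and $a_i=\beta_2^{x_i}$. GPSR gives each group an intercept and averages over a Gaussian process with covariance function $\sigma^2K$, where $K(t)=\tau^2\exp\{-t^2/(2\alpha^2)\}$.

The resulting covariance matrix of $Y$ is $\sigma^2V$, where
$$V=I+\Sigma,\qquad \Sigma_{ik}=a_ia_kK(t_i-t_k).$$
Let $X$ be the $2n\times2$ matrix of group indicators, and let
$$P=V^{-1}-V^{-1}X(X^TV^{-1}X)^{-1}X^TV^{-1}.$$
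After $\sigma$ is profiled out, the REML estimator $\hat\theta$ of $\theta=(\beta_2,\delta,\tau,\alpha)$ minimizes
$$(2n-2)\log(Y^TPY)+\log|V|+\log|X^TV^{-1}X|.\tag{2}$$
We take $\hat\theta$ to be any global minimizer over
$$\Theta_n=\{A^{-1}\le\beta_2\le A,\ \ |\delta|\le A,\ \ n^{-A}\le\tau\le n^A,\ \ n^{-1/2}\le\alpha\le n^A\}.$$
Here $A\ge2$ is any constant with $A^{-1}<\beta_2^*<A$. If $\hat b_0,\hat b_1$ are the generalized least-squares intercepts at $\hat\theta$, then $\hat\beta_1=\hat b_1-\hat\beta_2\hat b_0$.

### 2.3. Relationship to earlier work

The usual theory for shape-invariant models excludes separation of the windows by assumption. Härdle and Marron (1990) compare kernel estimates on a common region. Gamboa, Loubes, and Maza (2007) and Vimond (2010) take $\gamma$ to be periodic, and Vimond proves efficiency. Dalalyan, Golubev, and Tsybakov (2006) and Castillo (2012) eliminate the function from shift models by Gaussian priors, also in the periodic case.

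Bounded windows have received more attention in astronomy. Tak et al. (2017) report spurious modes of a Gaussian process likelihood at time delays with little overlap. The closest work to ours is Kroupa and Handley (2026). They study the expected log-likelihood for curves drawn from the fitted process, with an exponential covariance function, and find that the determinant favors the true delay. That mechanism also underlies Theorem 3.1. Here, however, $\gamma$ is fixed and the working model is misspecified, and Theorem 4.1 shows that the conclusion can then be reversed.

For a single curve, van der Vaart and van Zanten (2009) show that rescaling the Gaussian covariance function adapts to finite smoothness. Likelihood estimation of its scale is studied by Hadji and Szabó (2021) in a sequence model, by Qaqish, Banerjee, and Li (2026) under correct specification, and by Pramanick and Karvonen (2026) for noise-free data. These papers do not consider alignment.

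## 3. Asymptotic Properties of the Estimators

### 3.1. Basic approach

Write $\tilde f(\xi)=\int f(t)e^{-\mathrm i\xi t}dt$. It is convenient to replace $(\tau,\alpha)$ by $\ell=\log(\sqrt{2\pi}\,n\tau^2\alpha)$ and, when $\ell>0$, $\omega=\sqrt{2\ell}/\alpha$. Then
$$n\tilde K(\xi)=\exp\{\ell(1-\xi^2/\omega^2)\},\tag{3}$$
so the process fits frequencies up to about $\omega$.

Let $\mu=E(Y)$, and let $T_\delta=\min(1+|\delta|,2)$ be the total length covered by the windows under the shift $\delta$. Near its minimum, (2) is approximated, up to an additive constant, by
$$M(\theta)=Q(\theta)+\frac{2}{3\pi}T_\delta\,\omega\ell,\qquad Q(\theta)=\mu^TP\mu.\tag{4}$$
The second term rewards overlap. The question is whether separating the windows can reduce $Q$, or permit a smaller $\omega$, by enough to offset this reward.

### 3.2. Regularity conditions

A *filter* is an even $C^\infty$ function $\psi$ with values in $[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Fix a filter and define $\gamma_\Omega$ by $\tilde\gamma_\Omega(\xi)=\psi(\xi/\Omega)\tilde\gamma(\xi)$. Let $\|\cdot\|_J$ be the norm of $L^2(J)$, and put
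$$\mathcal M_e(g)=\sup_{v>0}\,(2v)^{-1/2}\|g\|_{[e-v,e+v]}.$$

**Condition A.** For some $s>1$, $\gamma$ belongs to the Sobolev space $H^r(\mathbb R)$ for every $r<s$.

**Condition B.** For some closed interval $J_0$ in the interior of $W_0$ or $W_1$, $\|\gamma-\gamma_\Omega\|_{J_0}\ge\Omega^{-s-o(1)}$ as $\Omega\to\infty$.

These two conditions are what we mean by an exact Sobolev exponent. Condition B is an $L^2$ analogue, up to subpolynomial factors, of the self-similarity condition of Giné and Nickl (2010).

**Condition C.** At each endpoint $e$ of $W_0$ and $W_1$, $\mathcal M_e(\gamma')<\infty$, and $\mathcal M_e(\gamma-\gamma_\Omega)\le\Omega^{-s+o(1)}$ as $\Omega=2^k\to\infty$.

Under Condition A, almost every point $e$ has these two properties. Indeed, by the Hardy–Littlewood maximal inequality, $\mathcal M_e(g)>k\|g\|_{\mathbb R}$ holds only on a set of measure $O(k^{-2})$. The claim follows by the Borel–Cantelli lemma.

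**Condition D.** The only matching value with $|\delta|\le\delta^*$ is $\beta^*$, and the matrix
$$\Gamma=\int_W\dot m\,\dot m^T,\qquad \dot m=(1,\gamma,\beta_2^*\gamma')^T,$$
is nonsingular.

### 3.3. Main results

The first theorem shows that the integrated likelihood selects the largest overlap.

**Theorem 3.1.** *Under Conditions A–D, as $n\to\infty$,*
$$\hat\beta\xrightarrow{p}\beta^*,\qquad \frac{\log\hat\alpha}{\log n}\xrightarrow{p}-\frac1{2s+1},\qquad\frac{\log\hat\tau}{\log n}\xrightarrow{p}0.$$

In particular, $\hat\alpha$ tends to zero. The asymptotic theory of He and Severini (2016), in which $\hat\theta$ approaches an interior pseudo-true value, therefore does not cover this setting. The estimator of $\beta$ has a normal limit all the same.

**Theorem 3.2.** *Under Conditions A–D, as $n\to\infty$,*
$$\sqrt n(\hat\beta-\beta^*)\xrightarrow{D}N_3\big(0,\ \sigma^2(1+\beta_2^{*2})\Gamma^{-1}\big).$$

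This covariance matrix is the inverse of the efficient information in the locally identified model. To see this, perturb $\beta$ by $u$ and $\gamma$ by $q$. On $W$ the two means change by $q$ and $u^T\dot m+\beta_2^*q$. The sum of their squares has minimum $(u^T\dot m)^2/(1+\beta_2^{*2})$ over $q$. Outside $W$ only one mean is observed, and the minimum is zero.

## 4. Examples

### 4.1. Example 1: Piecewise smooth curves

Let $\gamma$ have compact support and be $C^\infty$ except at one point $t_1$. Near $t_1$, let it be a smooth function plus a nonzero multiple of $(t-t_1)_+^q$, where $q>1/2$. Then $\|\gamma-\gamma_\Omega\|_{\mathbb R}\asymp\Omega^{-q-1/2}$, and away from $t_1$ the difference decays faster than every power of $\Omega$.

Conditions A–C therefore hold with $s=q+1/2$, provided that $t_1$ lies in $W_0\cup W_1$ and is not an endpoint of either window. In the same way, they hold with $s=7/2$ for a cubic spline that has a knot in the observed range and none at the endpoints. Subject to Condition D, GPSR is efficient for these curves with any overlap of positive length.

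### 4.2. Example 2: Runge's peak

Now let
$$\gamma(t)=\frac1{1+(t-t_0)^2/\rho^2},\qquad t_0\in W.$$
Let $w=\max(1-t_0,\ t_0-\delta^*)$ be the distance from the peak to the farther end of the overlap. Comparing poles and residues shows that $\beta^*$ is the only matching value with $|\delta|<1$, and that $\Gamma$ is nonsingular. Thus Conditions A, C, and D hold for every $s>1$, and only Condition B fails.

**Theorem 4.1.** *Let $0<\eta<2/\pi$. There is a $\rho_0>0$, depending only on $\eta$ and $A$, such that the following hold as $n\to\infty$ for each fixed $\rho\le\rho_0$, $\delta^*\in[\frac12,1)$, and $t_0\in W$.*

*(a) If $w\ge(2/\pi+\eta)\,\rho\log(1/\rho)$, then $\hat\beta\xrightarrow{p}\beta^*$.*

*(b) If $w\le(2/\pi-\eta)\,\rho\log(1/\rho)$, then $\Pr(|\hat\delta|\le\delta_1)\to0$ for every $\delta_1<1$. In particular, $\hat\delta$ is inconsistent.*

The failure in (b) occurs on an open set of window positions. Its cause is that a complex pole is cheaper to fit near the end of an interval than in its interior, as in polynomial approximation. Separating the windows puts the peak near an end of each, and this lowers the required $\omega$ by a fraction of about $e^{-\pi w/(2\rho)}$. Keeping the overlap lowers $T_\delta$ by a fraction of order $w$. The two savings balance at the stated threshold.

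## 5. Discussion

Under Conditions A–D, the integrated likelihood chooses the amount of smoothing, resolves the lack of identifiability in favor of the largest overlap, and gives an efficient estimator. Theorem 4.1 shows that some roughness assumption is needed for the second of these.

The failure has a simple remedy when a lower bound for the overlap is known. If the search is confined to $|\delta|\le\delta_1$, where $\delta^*\le\delta_1<1$, then Step 1 of the proof of Theorem 4.1 applies unchanged and gives consistency for Runge's peak.

Theorem 4.1 lets $n$ grow with $\rho$ fixed, and it does not say how large $n$ must be for the effect to appear. We have not treated correlated errors or irregular designs, nor determined which other analytic functions lead to inconsistency.

## Appendix: Technical Details

Dividing $Y$ by $\sigma$, we take $\sigma=1$. Put $L=\log n$. The letters $C,c$ denote positive constants, and $a\lesssim b$ means $|a|\le n^{o(1)}b$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The Euclidean norm is $|\cdot|$.

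A *grid* is an arithmetic progression with spacing $1/n$. For any grid and any interval $J$, integration by parts gives
$$\Big|\sum_{t_j\in J}g(t_j)-n\int_Jg\Big|\le\int_J|g'|+\sup_J|g|.\tag{A1}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, with $\|f\|_{\mathcal H}^2=(2\pi)^{-1}\int|\tilde f|^2/\tilde K$. We use the standard identity (Wahba, 1990)
$$y^TPy=\min_{b\in\mathbb R^2,\,f\in\mathcal H}\Big[\sum_i\{y_i-b_{x_i}-a_if(t_i)\}^2+\|f\|_{\mathcal H}^2\Big].\tag{A2}$$
The same minimum with $b=0$ equals $y^TV^{-1}y$.

The minimizer in (A2) consists of the generalized least-squares intercepts $b^y$ and the function $f^y=\sum_ia_i(Py)_iK(\cdot-t_i)$. The residual vector is $Py$ and the fitted vector is $Sy$, where $S=I-P$ and $0\le S\le I$. Put $h=\operatorname{tr}S$.

The fitted curves are $F_0^y=b_0^y+f^y$ and $F_1^y=b_1^y+\beta_2f^y(\cdot+\delta)$. With $\beta_1^y=b_1^y-\beta_2b_0^y$ and $\beta^y=(\beta_1^y,\beta_2,\delta)^T$, they satisfy
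$$F_1^y=\beta_1^y+\beta_2F_0^y(\cdot+\delta).\tag{A3}$$

### Lemma A.1

*On $\Theta_n$, $\|\Sigma\|\le Ce^\ell$ and $h\le C(nL)^{1/2}$. If $\ell\ge1$, then*
$$\Big|\log|V|-\frac2{3\pi}T_\delta\,\omega\ell\Big|+h\le C(\omega+L^2).$$
*The constants depend only on $A$.*

*Proof.* The first bound follows from the row sums of $\Sigma$, since $n\alpha\ge1$.

Let $\ell\ge1$, and note that $\ell\le CL$ and $\omega\le C(nL)^{1/2}$. Put $G_1(u)=\log(1+u)$ and $G_2(u)=u/(1+u)$. Then $\log|V|=\operatorname{tr}G_1(\Sigma)$ and $h\le\operatorname{tr}G_2(\Sigma)+2$. For fixed $c>0$, (3) gives
$$\int G_1(cn\tilde K)=\tfrac43\omega\ell+O(\omega),\qquad\int G_2(cn\tilde K)=O(\omega),\tag{A4}$$
whether the integrals are over $\mathbb R$ or $[-\omega,\omega]$.

Choose $d=C\alpha L^{1/2}$ so that $\sum_{k\ge1}K(kd)\le n^{-10}$. Then $d\omega\le CL$. Changes of $O(n^{-10})$ in the entries of $\Sigma$ alter both traces by $o(1)$.

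For the upper bounds, suppose first that $|\delta|\le1$. We may replace $K$ by its periodization with period $T=T_\delta+d$. The matrix then becomes $\Phi\Phi^*$, where $\Phi_{ik}=a_i\{\tilde K(\xi_k)/T\}^{1/2}e^{\mathrm i\xi_kt_i}$ and $\xi_k=2\pi k/T$. For $G=G_1$ or $G_2$, Jensen's inequality gives
$$\operatorname{tr}G(\Phi^*\Phi)\le\sum_kG\{(\Phi^*\Phi)_{kk}\}\le\frac T{2\pi}\int G(Cn\tilde K)+G(Ce^\ell).$$
Now apply (A4). If $|\delta|>1$, Jensen's inequality bounds $\operatorname{tr}G(\Sigma)$ by the sum of the corresponding traces for the two groups, and the same argument applies to each.

For the lower bound, retain group 0 and those points of group 1 that are farther than $d$ from $[0,1]$. This leaves at least $n(T_\delta-d)-1$ points, and it cannot increase $|V|$ because $V\ge I$. Up to $O(n^{-10})$, the remaining matrix consists of two Toeplitz blocks, with symbols at least $1+cn\tilde K(n\lambda)$ for $|\lambda|\le\pi$. The log determinant of a positive Toeplitz matrix is at least its dimension times the average of the logarithm of its symbol (Grenander and Szegő, 1958). The lower bound now follows from (A4).

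Finally, $h$ increases with $\tau$, so the bound $h\le C(nL)^{1/2}$ extends to $\ell<1$. $\square$

We also need uniform bounds on the noise. Let $y(\theta)$ and $B(\theta)$ be a nonrandom vector and matrix with Lipschitz constants at most $n^C$ on $\Theta_n$. With probability tending to one, for all $\theta\in\Theta_n$,
$$|y^T\epsilon|\le CL^{1/2}|y|+1,\qquad|\epsilon^TB\epsilon-\operatorname{tr}B|\le C(L^{1/2}\|B\|_F+L\|B\|)+1.\tag{A5}$$
This follows from the Gaussian and Hanson–Wright tail bounds (Rudelson and Vershynin, 2013) on a net of polynomial size. We apply (A5) to finitely many families. Each has the required Lipschitz property, because $I\le V\le n^CI$ and the entries of $V$ have polynomially bounded derivatives.

### Lemma A.2

*Let $\gamma$ be continuous and not constant on $[0,1]$. There are events $\mathcal E_n$, with probabilities tending to one, on which the following holds. If $\theta\in\Theta_n$ has $\ell\ge1$ and $M(\theta)\le n^{1/2}$, then $\hat\ell\ge L/3$, $M(\hat\theta)\le C\{M(\theta)+L^2\}$, and*
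$$M(\hat\theta)\le M(\theta)+C\big[\omega+\hat\omega+L^2+\{LM(\theta)\}^{1/2}\big].\tag{A6}$$
*Moreover, at $\hat\theta$,*
$$e^\ell\ge cn/Q,\qquad|S\epsilon|^2+\|f^\epsilon\|_{\mathcal H}^2\le C(\omega+L^2).$$
*The constants $C$ depend only on $A$.*

*Proof.* Let $\mathcal E_n$ be the event that $\big||\epsilon|^2-2n\big|\le(nL)^{1/2}$ and that (A5) holds for $P\mu$ and $S$. Write $Y^TPY=|\epsilon|^2+R$. Since $|P\mu|^2\le Q$ and $\|S\|_F^2\le h$,
$$|R-Q+h|\le C\big[L+\{L(Q+h)\}^{1/2}\big].$$
After subtraction of $(2n-2)\log|\epsilon|^2$, the criterion (2) becomes
$$(2n-2)\log(1+R/|\epsilon|^2)+\log|V|+O(L).$$
If $Q=O\{(nL)^{1/2}\}$, the first term is $R+O(L)$. If also $\ell\ge1$, Lemma A.1 shows that the whole expression is
$$M+O\{\omega+L^2+(LQ)^{1/2}\}.\tag{A7}$$

At the given $\theta$ this is $O(n^{1/2})$. At $\hat\theta$ we therefore have $R\le Cn^{1/2}$, and hence $Q\le C(nL)^{1/2}$. On the other hand,
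$$Q\ge\min_b|\mu-Xb|^2/\|V\|\ge cn/(1+e^\ell).$$
This proves both bounds on $\hat\ell$. Thus (A7) also applies at $\hat\theta$, where its remainder is at most $M/2+CL^2$. Comparing the two values of the criterion gives first the rough bound on $M(\hat\theta)$ and then (A6). The last assertion follows from $|S\epsilon|^2+\|f^\epsilon\|_{\mathcal H}^2=\epsilon^TS\epsilon$. $\square$

### Lemma A.3

*Let $\theta\in\Theta_n$, $\ell\ge L/3$, and $\max(\omega,1)\le\Lambda\le n^{1/2}$. Let $g$ be the sum of a constant, a function $f$ with $\|f\|_{\mathcal H}\le n$, and a function of $L^2$ norm at most $n$ with spectrum in $[-2\Lambda,2\Lambda]$. For an interval $J\subset[0,1]$ of length at least $1/\Lambda$, put $|g|_J^2=\sum_{z_j\in J}g(z_j)^2$. Then, for $k=0,1,2$,*
$$|g^{(k)}|_J+n^{1/2}\|g^{(k)}\|_J+(n/\Lambda)^{1/2}\sup_J|g^{(k)}|\le L^C\Lambda^k|g|_J+n^{-1}.$$

*Proof.* The Cauchy–Schwarz inequality gives $|f^{(m)}|\le\|f\|_{\mathcal H}\,\tau(\sqrt{2m}/\alpha)^m$. For $m=\lceil L\rceil$ it follows that $|g^{(m)}|\le n^C(C\Lambda)^m$.

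Divide $J$ into intervals with lengths between $1/\Lambda$ and $2/\Lambda$. On each such interval $J'$, the function $g$ and its first two derivatives differ negligibly from a Taylor polynomial $p$ of degree less than $m$ and its derivatives. Such a polynomial satisfies
$$\|p'\|_{J'}\le Cm^2\Lambda\|p\|_{J'},\qquad\sup_{J'}|p|\le Cm\Lambda^{1/2}\|p\|_{J'}.$$
The first is the $L^2$ Markov inequality (Hille, Szegő, and Tamarkin, 1937), and the second follows from the Legendre expansion. By (A1), they imply $|p|_{J'}^2=\{1+o(1)\}\,n\|p\|_{J'}^2$. Apply these facts to $p$, $p'$, and $p''$, and sum over the intervals. $\square$

### Lemma A.4

*Let $\gamma\in H^1(\mathbb R)$ and let $\Gamma$ be nonsingular. Suppose that $\beta^*$ is the only matching value with $|\delta|\le\delta_1$, where $\delta_1<1$. If a sequence of fits has $\limsup|\delta|\le\delta_1$ and $\max_x\|F_x^y-m_x\|_{[0,1]}\le\eta_n\to0$, then $|\beta^y-\beta^*|=O(\eta_n)$.*

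*Proof.* Put $\Delta(t)=m_1(t-\delta)-\beta_1^y-\beta_2\gamma(t)$. By (A3), the $L^2$ norm of $\Delta$ on $[0,1]\cap[\delta,1+\delta]$ is $O(\eta_n)$. Hence $\beta^y$ is bounded and each of its limit points matches, so $\beta^y\to\beta^*$. Since $\gamma\in H^1$,
$$\Delta=-(\beta^y-\beta^*)^T\dot m+o(|\beta^y-\beta^*|)\quad\text{in }L^2(W).\tag{A8}$$
The rate follows because $\Gamma$ is nonsingular. $\square$

### Proof of Theorem 3.1

We work on $\mathcal E_n$, and all estimates are uniform on that event. Put $\omega_n=n^{1/(2s+1)}$ and $\ell_n=\log(n/\omega_n)$, so that $n\omega_n^{-2s}=\omega_n$. Let $u_\Omega=\gamma-\gamma_\Omega$, and let $m_{x\Omega}$ be $m_x$ with $\gamma_\Omega$ in place of $\gamma$.

For any filter, Condition A gives $\|u_\Omega^{(k)}\|_{\mathbb R}\le\Omega^{k-s+o(1)}$ for $k=0,1$. By (A1), a grid sum of $u_\Omega^2$ over an interval equals $n$ times the integral, up to $o(1)$.

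Let $\varphi$ be the convolution kernel with $\tilde\varphi=\psi(\cdot/\Omega)$. For $v\ge1/\Omega$, Minkowski's inequality gives $\|\varphi*g\|_{[e-v,e+v]}\le Cv^{1/2}\mathcal M_e(g)$. We have $\gamma_\Omega'=\varphi*\gamma'$. Also $u_\Omega=g-\varphi*g$, where $g=\gamma-\gamma_{2^k}$ is formed with the filter of Condition C and $2^{k+1}\le\Omega<2^{k+2}$. Hence, for any fixed filter, any grid, any window endpoint $e$, $n^c\le\Omega\le n^{1/2}$, and $v\ge1/\Omega$,
$$\sum_{|t_j-e|\le v}u_\Omega(t_j)^2\lesssim nv\Omega^{-2s}+1,\qquad\sum_{|t_j-e|\le v}\gamma_\Omega'(t_j)^2\le Cnv.\tag{A9}$$

Define
$$E(\Omega)=\sum_{x,j}(m_x-m_{x\Omega})(z_j)^2,$$
and let $E^\circ(\Omega)$ be the part of this sum with $\Omega^{-1/2}\le z_j\le1-\Omega^{-1/2}$. Fix $0<\eta<1/2$.

*Step 1: An upper bound at the true shift.* Use a filter that vanishes outside $[-1-\eta,1+\eta]$. For $\Omega=\omega_nn^{o(1)}$, let $\theta_\Omega\in\Theta_n$ have
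$$(\beta_2,\delta)=(\beta_2^*,\delta^*),\qquad \ell=\log(n/\Omega),\qquad \omega=(1+2\eta)\Omega.$$
Take $f=\gamma_\Omega$ in (A2). On $|\xi|\le\Omega/L$ we have $1/\tilde K\le2\Omega$. On the rest of the spectrum of $f$ we have $1/\tilde K\le n^{1-c}$ and $\int|\tilde\gamma|^2\lesssim\omega_n/n$. Thus $\|f\|_{\mathcal H}^2\le C\Omega$, and
$$M(\theta_\Omega)\le E(\Omega)+\frac2{3\pi}T_{\delta^*}\{1+2\eta+o(1)\}\,\Omega\ell_n.\tag{A10}$$
With $\Omega=\omega_n$, Lemma A.2 gives
$$Q(\hat\theta)\lesssim\omega_n,\qquad\hat\omega\lesssim\omega_n,\qquad\hat\ell\ge\ell_n-o(L).\tag{A11}$$

*Step 2: A lower bound that does not involve the shift.* We claim that, for any filter and $\max\{(1+\eta)\hat\omega,\omega_n^{1/2}\}\le\Omega\le n^{1/2}$,
$$E^\circ(\Omega)^{1/2}\le(1+n^{-c})\,Q(\hat\theta)^{1/2}+o(1).\tag{A12}$$

At $\hat\theta$, write $f^\mu=f_1+f_2$, where $f_1$ contains the frequencies $|\xi|\le\Omega$. By (3),
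$$\|f_2\|_{\mathbb R}^2+\Omega^{-2}\|f_2'\|_{\mathbb R}^2\le2n^{-1}e^{-2\eta\ell}Q.$$
By (A1), the grid sums of $f_2^2$ are at most $n^{-c}Q$. Put $g_x=m_x-b_x^\mu-\beta_2^xf_1(\cdot+\delta x)$. These functions are bounded by $n^C$, and their $2n$ values at the design points have Euclidean norm at most $(1+n^{-c})Q^{1/2}$.

Extend the design to an infinite grid and define
$$(\Psi g)(z_j)=n^{-1}\sum_k\varphi(z_j-z_k)g(z_k).$$
By Poisson summation, $\Psi$ multiplies $e^{\mathrm i\xi z}$ by the $2\pi n$-periodization of $\psi(\xi/\Omega)$. Hence $I-\Psi$ is a contraction on square-summable sequences, and it annihilates constants and translates of $f_1$. It follows that $(I-\Psi)g_x$ differs from $m_x-m_{x\Omega}$ uniformly by at most
$$C\int_{|\xi|>\pi n}|\tilde\gamma|=o(n^{-1/2}).$$
At the points counted in $E^\circ$, the values of $g_x$ outside $[0,1]$ contribute negligibly to $(I-\Psi)g_x$, because $\varphi$ decays rapidly on the scale $1/\Omega$. Setting those values to zero and using the contraction proves (A12).

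*Step 3: The comparison.* First apply (A12) with the filter of Condition B and $\Omega=\max(2\hat\omega,\omega_n^{1/2})$. This gives $n\Omega^{-2s}\lesssim\omega_n$. Together with (A11), it shows that $\hat\omega=\omega_nn^{o(1)}$.

Next apply (A12) with the filter of Step 1 and $\Omega=(1+\eta)\hat\omega$. By (A9), $E(\Omega)-E^\circ(\Omega)\lesssim\omega_n^{1/2}$. Hence $E(\Omega)\le Q(\hat\theta)+o(\hat\omega)$. Insert this in (A10) and use (A6). The term $Q(\hat\theta)$ cancels, leaving
$$T_{\hat\delta}\,\hat\ell\le\{(1+\eta)(1+2\eta)+o(1)\}\,T_{\delta^*}\ell_n.\tag{A13}$$
Since $\eta$ is arbitrary and $T_{\delta^*}<2$, (A11) implies $\limsup|\hat\delta|\le\delta^*$.

*Step 4: Consistency.* At $\hat\theta$, for $y=\mu$ or $Y$, Lemma A.2 gives $|Sy-\mu|^2+\|f^y\|_{\mathcal H}^2\lesssim\omega_n$. For any $\Omega=\omega_nn^{o(1)}$, Lemma A.3 applied to $g=F_x^y-m_{x\Omega}$ then yields
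$$|g^{(k)}|_{[0,1]}^2+n\|g^{(k)}\|_{[0,1]}^2\lesssim\omega_n^{2k+1},\qquad k=0,1,2.\tag{A14}$$
By Lemma A.4,
$$|\beta^y-\beta^*|\lesssim(\omega_n/n)^{1/2}.\tag{A15}$$
Since $\hat\beta=\beta^Y$, this proves consistency. Now (A11) and (A13) give $\hat\ell=\ell_n+o(L)$. The assertions about $\hat\alpha$ and $\hat\tau$ follow from the definitions of $\ell$ and $\omega$. $\square$

### Proof of Theorem 3.2

All quantities are evaluated at $\hat\theta$, on the event where the preceding proof and the required instances of (A5) hold. Thus $\omega$ and $ne^{-\ell}$ are both $\omega_nn^{o(1)}$. Fix a nonrandom $\Omega=\omega_nn^{o(1)}$ with $\Omega\le\omega/L$. Put $r=PY$ and $f=f^Y$. Call a quantity *small* if it is $O(n^{1/2-c})$.

Since $s>1$, we can choose $\eta>0$ with $\omega_n^{3/2}n^{2\eta}\le n^{1/2}$ and $n^{6\eta}\le\omega_n$. Put $v=\omega_n^{-1/2}n^{-\eta}$. By (A15), $|\delta-\delta^*|=o(v)$.

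Let $\mathcal L$ be the set of points within $2v$ of an endpoint of $W$, and put $p=\beta_2^2/(1+\beta_2^2)$. We use three cutoff functions with values in $[0,1]$, each built from finitely many smooth steps of width $v$:

- $\chi$ equals 1 on $W\setminus\mathcal L$ and vanishes outside $[\delta^*+v,1-v]$;
- $\phi$ equals $p$ on $W$, equals 1 on $[1+v,3]$, and vanishes outside $[\delta^*-v,4]$;
- $\zeta$ equals 1 on $\mathcal L$ and vanishes farther than $3v$ from the endpoints of $W$.

Their Fourier transforms are bounded by $C_k(1+|\xi|)^{-1}(1+v|\xi|)^{-k}$ for every $k$. By construction,
$$x_i=\phi(t_i)+(x_i-p)\chi(t_i)+\lambda_i,\tag{A16}$$
where $|\lambda_i|\le2$ and $\lambda_i=0$ unless $t_i\in\mathcal L$.

Suppose that $g$ is a cutoff multiplied by $c_1+c_2\gamma_\Omega$, with $c_1,c_2\lesssim1$. Restricting its spectrum to $[-3\Omega,3\Omega]$ changes it negligibly, because $v\Omega\ge n^c$. By (3), the resulting function $q$ satisfies
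$$\|q\|_{\mathcal H}^2\lesssim\omega\|g\|_{\mathbb R}^2.\tag{A17}$$

*Step 1: A quadratic form in the noise.* The pairs $G=(b,q)\in\mathbb R^2\times\mathcal H$, with curves $G_0=b_0+q$ and $G_1=b_1+\beta_2q(\cdot+\delta)$, form a Hilbert space under
$$\|G\|_*^2=\sum_{x,j}G_x(z_j)^2+\|q\|_{\mathcal H}^2.$$
The normal equations for (A2) are $\langle F^y,G\rangle_*=\sum y_{xj}G_x(z_j)$, so $\|F^y\|_*\le|y|$. By Lemma A.3, the functional $G\mapsto G_x^{(k)}(z)$ has squared norm $\lesssim\omega^{2k+1}/n$ for $z\in[0,1]$ and $k\le2$. In particular, each row of $S$ has squared norm $\lesssim\omega/n$.

For an orthonormal basis $(G_m)$, put $U_x=\sum_mG_{mx}^2$. Then $U_x^{(k)}\lesssim\omega^{k+1}/n$ for $k\le2$. If $g$ has uniformly bounded supremum and variation, the quadratic form
$$\sum_jg(z_j)\,\epsilon_{xj}\,(F_x^\epsilon)'(z_j)\tag{A18}$$
has Frobenius norm $\lesssim\omega^{3/2}$. Expanding $F^\epsilon$ in the basis shows that its trace is $\frac12\sum_jg(z_j)U_x'(z_j)$. By (A1), every sum of consecutive values $U_x'(z_j)$ is $\lesssim\omega$. Summation by parts shows that the trace is $\lesssim\omega$ as well. Hence (A18) is small, by (A5).

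*Step 2: The likelihood equations.* We show that
$$\sum_ix_ia_ir_ig(t_i)\ \text{ is small for } g=1,\ \gamma_\Omega,\ f'.\tag{A19}$$
For $g=1$ the sum is zero, since $X^Tr=0$.

Both $\hat\beta_2$ and $\hat\delta$ are interior. Differentiating (2) with respect to either gives $r^T\dot\Sigma r=\hat\sigma^2\operatorname{tr}(P\dot\Sigma)$, where $\hat\sigma^2=Y^TPY/(2n-2)\to1$. Let $X_1=\operatorname{diag}(x_i)$, and let $D$ be the antisymmetric matrix with entries $a_ia_kK'(t_i-t_k)$.

The equation for $\delta$ is $r^TX_1Dr=\hat\sigma^2\operatorname{tr}(X_1DP)$. Its left side is the sum in (A19) for $g=f'$. The trace on the right is that of (A18) with $x=1$ and weight 1, so it is small.

Since $\operatorname{tr}(X_1\Sigma P)=\operatorname{tr}(X_1S)-1$, the equation for $\beta_2$ gives $\sum_jr_{1j}F_1^Y(z_j)\lesssim\omega$. Replacing $F_1^Y(z_j)$ by $\beta_1^*+\beta_2^*\gamma_\Omega(z_j+\delta)$ changes the sum by $r^T(y+X_1S\epsilon)$. Here $y$ is a nonrandom function of $\theta$, and $|y|^2\lesssim\omega$ by (A14) and (A15). Writing $r=P\mu-S\epsilon+\epsilon$ and using (A5), we find that the change is $\lesssim\omega$. This proves (A19).

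*Step 3: Removing the term in $\phi$.* The following commutator estimates are in the spirit of the localization formula for Schrödinger operators (Cycon et al., 1987). Let $Z$ be the diagonal matrix of values of a cutoff at the $t_i$, and put $|y|_\circ^2=y^T\Sigma y+n^{-2}|y|^2$. Then
$$y_1^T[Z,\Sigma]y_2\lesssim(v\omega)^{-1}|y_1|_\circ|y_2|_\circ,\qquad y_1^T[Z,D]y_2\lesssim v^{-1}|y_1|_\circ|y_2|_\circ.\tag{A20}$$

To prove this for $\zeta$, say, put $y^\#(\xi)=\sum_ia_iy_ie^{-\mathrm i\xi t_i}$. Then $y^T\Sigma y=(2\pi)^{-1}\int\tilde K|y^\#|^2$, and the first form in (A20) equals
$$\frac1{4\pi^2}\iint\overline{y_1^\#(\xi)}\,y_2^\#(\xi')\,\tilde\zeta(\xi-\xi')\{\tilde K(\xi')-\tilde K(\xi)\}\,d\xi\,d\xi'.$$
Consider the region where $|\xi|,|\xi'|\le C\omega$ and $|\xi-\xi'|\le\omega/L$. For large $C$, its complement contributes $O(n^{-9})|y_1||y_2|$. Inside the region, (3) bounds the difference in braces by
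$$CL\omega^{-1}|\xi-\xi'|\{\tilde K(\xi)\tilde K(\xi')\}^{1/2}.$$
Since $\int|\xi\tilde\zeta(\xi)|\,d\xi\le C/v$, Young's inequality gives the first estimate. For the second, replace $\tilde K(\xi)$ by $\mathrm i\xi\tilde K(\xi)$, which multiplies the bound by $O(\omega)$.

Now consider $\sum_i\phi(t_i)a_ir_ig(t_i)$. For $g=f'$ it equals $\frac12r^T[Z,D]r$, with $Z$ formed from $\phi$. Since $r^T\Sigma r=\|f\|_{\mathcal H}^2\lesssim\omega$, this is $\lesssim\omega/v$ and hence small. For $g=1$ or $\gamma_\Omega$, it differs negligibly from $\langle f,q\rangle_{\mathcal H}$ with $q$ as in (A17), so it is $\lesssim\omega$.

Put $d=\mu-SY$, so that $r=d+\epsilon$. By (A16) and (A19), for each of the three functions $g$,
$$\sum_i(x_i-p)\chi(t_i)a_id_ig(t_i)+\sum_i\lambda_ia_id_ig(t_i)+\sum_i\{x_i-\phi(t_i)\}a_i\epsilon_ig(t_i)\tag{A21}$$
is small.

*Step 4: The boundary layer.* Form $Z$ from $\zeta$. Put $r_0=P\mu$ and $y=Vr_0=\mu-Xb^\mu$. From $VZr_0=Zy-[Z,\Sigma]r_0$, (A20), and $r_0^TVr_0=Q$, we obtain
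$$|Zr_0|^2\le(Zr_0)^TV(Zr_0)\lesssim(Zy)^TV^{-1}(Zy)+(v^2\omega)^{-1}.$$
The last term is $\lesssim v\omega$ by the choice of $\eta$.

By (A9) and (A15), the squared distance between $Zy$ and the vector with entries $a_i\zeta(t_i)\{\gamma_\Omega(t_i)-b_0^\mu\}$ is $\lesssim v\omega$. Also $\|f^\mu\|_{\mathbb R}^2\le\tilde K(0)Q\lesssim1$, so (A14) gives $b_0^\mu\lesssim1$. It follows from (A2) and (A17) that $(Zy)^TV^{-1}(Zy)\lesssim v\omega$.

The bound on the rows of $S$, with (A5), gives $|ZS\epsilon|^2\lesssim v\omega$. Since $d=r_0-S\epsilon$,
$$\sum_{t_i\in\mathcal L}d_i^2\lesssim v\omega.$$
For each group, the set $\{z\in[0,1]:z+\delta x\in\mathcal L\}$ consists of two intervals of length at least $v$. Apply Lemma A.3 to $F_x^Y-m_{x\Omega}$ on these intervals, and use (A9). This gives
$$\sum_{t_i\in\mathcal L}f'(t_i)^2\lesssim v\omega^3+nv\lesssim nv.$$
The same bound is immediate for $1$ and $\gamma_\Omega$. Hence the middle sum in (A21) is $\lesssim(v\omega\cdot nv)^{1/2}\lesssim n^{1/2-\eta}$, which is small.

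*Step 5: The limit.* By (A1), (A3), and (A14), the first sum in (A21) is
$$\frac{n\beta_2}{1+\beta_2^2}\int\chi\,\Delta\,g+O(1),$$
where $\Delta$ is as in Lemma A.4 with $y=Y$. The three functions $\chi g$ converge in $L^2(W)$ to $1$, $\gamma$, and $\gamma'$, again by (A14).

In the last sum of (A21), the contribution of $(f^\epsilon)'$ to $f'$ is small by Step 1. What remains is a linear form in $\epsilon$. By (A9), (A14), and (A15), its coefficient vector is within distance $O(n^{1/2-c})$ of the nonrandom vector with entries
$$(x_i-p^*)\,a_i^*\,1_W(t_i^*)\,g^*(t_i^*).$$
Here $p^*,a_i^*,t_i^*$ are evaluated at $\beta^*$, and $g^*$ is $1$, $\gamma_\Omega$, or $\gamma_\Omega'$, respectively. By (A5), we may make this replacement with a small error.

Multiply the third equation by $\beta_2^*$, put $\dot m_\Omega=(1,\gamma_\Omega,\beta_2^*\gamma_\Omega')^T$, and use (A8). The result is
$$n\{\Gamma+o_p(1)\}(\hat\beta-\beta^*)=\sum_{z_j+\delta^*\in W}\epsilon_{1j}\dot m_\Omega(z_j+\delta^*)-\beta_2^*\sum_{z_j\in W}\epsilon_{0j}\dot m_\Omega(z_j)+o_p(n^{1/2}).$$
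The difference of the two sums is normal with mean zero. By (A1), its covariance matrix is $n(1+\beta_2^{*2})\{\Gamma+o(1)\}$. This proves the theorem. $\square$

### Proof of Theorem 4.1

We work on $\mathcal E_n$. In this proof $C$ and $c$ depend only on $A$, whereas the $O$ and $o$ terms may depend on the fixed model. The factor $1/\sigma$ in the rescaled $\gamma$ affects only those terms, so we omit it. We take $\rho$ sufficiently small and then $n$ sufficiently large. Put
$$\kappa_\pm=(2/\pi\pm\eta)\log(1/\rho),\qquad\Xi=2\rho\,\hat\omega\hat\ell/L^2.$$

*Step 1: The cost of the true shift.* Take the true $(\beta_2,\delta)$, with $\ell=L$ and $\omega=L/(2\rho)$. We have $|\tilde\gamma(\xi)|=\pi\rho e^{-\rho|\xi|}$. Truncating the spectrum at $\omega$ changes $\gamma$ by at most $n^{-1/2}$. The truncated function has squared $\mathcal H$ norm $O(L)$, because $1/\tilde K\le e^{2\rho|\xi|}$ on $[-\omega,\omega]$. Thus $Q=O(L)$.

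Lemma A.2 now gives $Q(\hat\theta)=O(L^2)$, $\hat\omega=O(L)$, $\hat\ell\ge L-o(L)$, and
$$T_{\hat\delta}\,\Xi\le T_{\delta^*}+C\rho.\tag{A22}$$
The difference $\gamma-\gamma_{L^2}$ is negligible. Lemma A.3 with $\Lambda=L^2$ therefore shows that, at $\hat\theta$,
$$\sup_{[0,1]}|F_x^y-m_x|\lesssim n^{-1/2},\qquad y=\mu,\ Y.\tag{A23}$$
By Lemma A.4, along any subsequence with $\limsup|\hat\delta|<1$,
$$|\beta^y-\beta^*|\lesssim n^{-1/2}.\tag{A24}$$

*Step 2: A pole far from the endpoints.* Work at $\hat\theta$. Suppose that a constant $b$ and a function $q$ with $\|q\|_{\mathcal H}\lesssim1$ satisfy
$$|b+q-\gamma|\lesssim n^{-1/2}\quad\text{on }[t_0-\kappa_+\rho,\ t_0+\kappa_+\rho].\tag{A25}$$
We claim that
$$\Xi\ge1-C\rho.\tag{A26}$$

The function $q$ is entire, and the Cauchy–Schwarz inequality gives
$$|q(t+\mathrm iy)|\le\|q\|_{\mathcal H}\,\tau e^{y^2/\alpha^2}\le\exp\Big\{\frac{\ell-L}2+\frac{\omega^2y^2}{2\ell}+o(L)\Big\}.$$
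By (A25), the last bound with $y=0$ also holds for $|b|$. For a complex variable $z=u+\mathrm iy$, define
$$\Phi(z)=(b+q-\gamma)(t_0+\rho z)\,\frac{z-\mathrm i}{z+\mathrm i}$$
on the strip $0\le y\le y_0=2\ell/L$. Note that $2-o(1)\le y_0\le C$. The function $\Phi$ is bounded and holomorphic on the strip, and $|\Phi(\mathrm i)|=1/4$.

On the real line, $\log|\Phi|\le CL$. On $[-\kappa_+,\kappa_+]$, $\log|\Phi|\le-L/2+o(L)$. By the two-constants theorem (Ransford, 1995), $\log|\Phi(\mathrm i)|$ is at most the average of the boundary values of $\log|\Phi|$ under harmonic measure at $\mathrm i$. This measure gives mass $1/y_0$ to the upper line, and on the real line it has density
$$\frac{\sin(\pi/y_0)}{2y_0\{\cosh(\pi u/y_0)-\cos(\pi/y_0)\}}.$$
Consequently,
$$\begin{aligned}-o(L)&\le-\Big(1-\frac1{y_0}\Big)\frac L2+\frac1{y_0}\Big(\frac{\ell-L}2+\frac{\rho^2\omega^2y_0^2}{2\ell}\Big)+CLe^{-\pi\kappa_+/y_0}\\&=-\frac L4+\frac{\rho^2\omega^2}L+CLe^{-\pi\kappa_+/y_0}.\end{aligned}$$
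Thus $\Xi\ge(\ell/L)\{1-Ce^{-\pi\kappa_+/y_0}-o(1)\}$.

If $\ell\le(1+\eta)L$, the exponential is at most $\rho$, and (A26) follows. Otherwise $\Xi\ge(1+\eta)\{1-Ce^{-c\kappa_+}-o(1)\}\ge1$.

*Step 3: Proof of (a).* Since $\delta^*\ge1/2$, the interval $[t_0-w,t_0+w]$ lies in one of the windows. If $w\ge\kappa_+\rho$, then (A23) gives (A25), with $q$ a bounded multiple of a translate of $f^\mu$. By (A22) and (A26),
$$T_{\hat\delta}\le T_{\delta^*}+C\rho\le2-w+C\rho\le2-w/2.$$
Hence $|\hat\delta|\le1-w/2$, and (A24) proves (a).

*Step 4: A cheaper approximation on a half-line.* Suppose now that $w\le\kappa_-\rho$. In the variable $z=(t-t_0)/\rho$, the window $W_0$ lies in $(-\infty,\kappa_-]$, and $\gamma=\operatorname{Re}(1+\mathrm iz)^{-1}$ for real $z$. We cancel the pole at $\mathrm i$ by a function that is very small on this half-line.

Let $\vartheta=\arcsin(1/20)$ and $y_1=\vartheta/\pi$. On the strip $-y_1\le y\le5/2$, put
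$$\zeta=\tfrac12e^{\pi(z-\kappa_-)/2},\qquad N(z)=\frac{-\mathrm i\zeta}{1-e^{\mathrm i\vartheta}\zeta}+\frac{\mathrm i\zeta}{2(1-\mathrm i\zeta)}.$$
Both denominators have modulus at least $c(1+|\zeta|)$. Hence $N$ is bounded and holomorphic, and $|N'|\le C\lambda$, where $\lambda=|\zeta|(1+|\zeta|^2)^{-1/2}$ depends only on $u$.

On the half-line $(-\infty,\kappa_-]$ and on the line $y=2$, the variable $\zeta$ is real and at most $1/2$. There $|1-e^{\mathrm i\vartheta}\zeta|^2\ge(1+\zeta^2)/5$, so
$$\operatorname{Re}N=\frac{\zeta^2\sin\vartheta}{|1-e^{\mathrm i\vartheta}\zeta|^2}-\frac{\zeta^2}{2(1+\zeta^2)}\le-\frac{\lambda^2}4.$$
Throughout the strip, therefore,
$$\operatorname{Re}N\le-\lambda^2/4+C\lambda|y-2|\le C^2(y-2)^2.$$
Choose an absolute constant $c_0>0$ such that $c_0\operatorname{Re}N\le(y-2)^2/8$ and $c_0|N|\le y_1/4$.

At $z=\mathrm i$ we have $\zeta=\frac{\mathrm i}2e^{-\pi\kappa_-/2}$ and $\big|N-|\zeta|/2\big|\le C|\zeta|^2$. Thus $g=c_0\operatorname{Re}N(\mathrm i)$ satisfies
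$$c\rho^{1-\pi\eta/2}\le g\le1/4.\tag{A27}$$

Define
$$B(z)=\exp\Big[L\Big\{-\frac{\mathrm i}2(z-\mathrm i)+c_0N(z)-c_0N(\mathrm i)\Big\}\Big],\qquad G(z)=\frac{1-B(z)}{1+\mathrm iz}.$$
Since $B(\mathrm i)=1$, $G$ is holomorphic on the strip. We have $|B|\le n^{-1/2}$ on the half-line and on the line $y=-y_1$. The identity $(y-1)/2+(y-2)^2/8=y^2/8$ gives $|B|\le n^{y^2/8-g}$ throughout the strip.

Using the maximum principle on the disc $|z-\mathrm i|\le1/L$, we obtain $|G|\le CL(1+n^{y^2/8-g})/(1+|u|)$. By Plancherel's theorem,
$$\int|\tilde G(\xi)|^2e^{-2\xi y}\,d\xi\le CL^2\big(1+n^{y^2/4-2g}\big),\qquad0\le y\le2.\tag{A28}$$

Let $\nu=(1-g/2)L/2$. Taking $y=2$ in (A28) gives
$$\int_{-\infty}^{-\nu}|\tilde G|\le CLn^{-1/2-g/2}.$$
The function $(1+\mathrm iz)^{-1}$ has no positive frequencies. Applying Plancherel's theorem to $B/(1+\mathrm iz)$ on the line $y=-y_1$ therefore gives $\int_0^\infty|\tilde G|\le Cn^{-1/2}$.

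Let $G_0$ be the part of $G$ with spectrum in $[-\nu,0]$, and put $q(t)=\operatorname{Re}G_0\{(t-t_0)/\rho\}$. We have shown that $q-\gamma=O(n^{-1/2})$ on $W_0$.

Now take $\omega=\nu/\rho$ and $\ell=(1+g/4)L$. Writing $k=\xi^2/\nu^2$, we have from (3)
$$\|q\|_{\mathcal H}^2\le C\int_{-\nu}^0|\tilde G(\xi)|^2\,n^{k-g(1-k)/4}\,d\xi.$$
Divide $[-\nu,0]$ into $O(L)$ intervals of length at most one. On each, the weight varies by a bounded factor. Fix $\xi$ in such an interval and use (A28) with $y=4|\xi|/L$. The contribution of the interval is at most
$$CL^2\big\{n^{-2k(1-g/2)^2}+n^{-k(1-g/2)^2-2g}\big\}\,n^{k-g(1-k)/4}\le CL^2n^{-g/4}.$$
Hence $\|q\|_{\mathcal H}\to0$. Reflection about $t_0$ gives an equally good approximation on $W_1$.

*Step 5: Proof of (b).* Use these values of $\omega$ and $\ell$, with $\beta_2=\beta_2^*$ and $\delta=2$. This parameter value belongs to $\Theta_n$. The entries of $\Sigma$ that link the two groups are at most $n^{C-c/\rho^2}\le n^{-10}$, so the groups can be fitted separately with an error of $o(1)$ in $Q$. Step 4 then gives $Q=O(1)$. Since $(1-g/2)(1+g/4)\le1-g/4$, (A6) yields
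$$T_{\hat\delta}\,\Xi\le2(1-g/4)+C\rho.\tag{A29}$$

Suppose that $|\hat\delta|\le\delta_1<1$ for outcomes in $\mathcal E_n$ along some subsequence. By (A3), (A23), and (A24), $|F_0^\mu-\gamma|\lesssim n^{-1/2}$ on $[0,1+\hat\delta]$. This interval contains $[t_0-\frac13,t_0+\frac13]$, so (A25) holds, and hence so does (A26). Also $T_{\hat\delta}\to T_{\delta^*}\ge2-2w$. Now (A29) implies
$$g\le4w+C\rho\le C\rho\log(1/\rho).$$
For small $\rho$ this contradicts (A27). Thus $|\hat\delta|>\delta_1$ on $\mathcal E_n$ for all large $n$. $\square$

## References

- Castillo, I. (2012). Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* **74**, 194–221.
- Cycon, H. L., Froese, R. G., Kirsch, W., and Simon, B. (1987). *Schrödinger Operators*. Berlin: Springer.
- Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.
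- Gamboa, F., Loubes, J.-M., and Maza, E. (2007). Semi-parametric estimation of shifts. *Electron. J. Statist.* **1**, 616–640.
- Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170.
- Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. Berkeley: University of California Press.
- Hadji, A. and Szabó, B. (2021). Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertain. Quantif.* **9**, 185–230.
- Härdle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18**, 63–89.
- He, H. and Severini, T. A. (2016). A flexible approach to inference in semiparametric regression models with correlated errors using Gaussian processes. *Comput. Statist. Data Anal.* **103**, 316–329.
- Hille, E., Szegő, G., and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* **3**, 729–739.
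- Kroupa, N. and Handley, W. (2026). Global structure of the time delay likelihood. arXiv:2602.22307.
- Lawton, W. H., Sylvestre, E. A., and Maggio, M. S. (1972). Self modeling nonlinear regression. *Technometrics* **14**, 513–532.
- MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Comp.* **4**, 415–447.
- Pramanick, S. and Karvonen, T. (2026). Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930.
- Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.
- Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.
- Tak, H., Mandel, K., van Dyk, D. A., Kashyap, V. L., Meng, X.-L., and Siemiginowska, A. (2017). Bayesian estimates of astronomical time delays between gravitationally lensed stochastic light curves. *Ann. Appl. Statist.* **11**, 1309–1348.
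- van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* **37**, 2655–2675.
- Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* **38**, 1885–1912.
- Wahba, G. (1990). *Spline Models for Observational Data*. Philadelphia: SIAM.
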